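# The Information Barrier of Planted Clustering to Second Order: The Bounded Odds Ratio Setting

Claude

*Autonomous unpublished manuscript*

## Abstract

A planted clustering graph hides $r$ clusters of size $K$ among $n$ nodes, with edge probability $p$ inside clusters and $q$ elsewhere. Chen and Xu found, up to a constant factor, the signal strength at which exact recovery becomes possible. Assuming that the odds ratio of $p$ and $q$ is bounded, we determine this boundary to second order, for any number of clusters and isolated nodes. We identify three obstructions which, outside two narrow critical strips, give a necessary and sufficient condition for recovery.

When there are no isolated nodes, $r\to\infty$ and $q<p\le1/2$, we locate the threshold, which is of order $\log n$, to within an additive $o(1)$. It changes form at $r=\exp(\Theta(\sqrt{\log n}))$. When a constant fraction of the nodes is isolated, $K\gg\log n$ and an entropy condition holds, we compute the optimal success probability up to $o(1)$ throughout the critical window.

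## 1 Introduction

We study the following model of Chen and Xu [1].

**Definition 1 (Planted Clustering).** Among $n$ nodes, choose disjoint clusters $C_1,\dots,C_r$ of size $K$ uniformly at random. Their union $V_1$ has $n_1=rK$ nodes, and the set $V_2$ of the other $n_2=n-n_1$ nodes is called isolated. Pairs are joined independently, with probability $p$ within a cluster and $q$ otherwise. Let $P^*$ be the largest probability with which an estimator that knows the parameters can output the unordered family of clusters.

All parameters may vary with $n$. Chen and Xu separate an impossible regime from a hard regime, in which the maximum likelihood estimator (MLE) succeeds. In the journal version of [1], their two conditions differ by a constant factor. Later work found the leading constant in several cases, but a leading constant does not say what happens at the boundary. We describe the boundary itself. We make no claims about running time.

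### 1.1 The Three Barriers

By complementing the graph we may take $p>q$. Put $m=K-1$ and

$$\lambda=\log\frac{p(1-q)}{q(1-p)},\qquad I=-2\log\Big(\sqrt{pq}+\sqrt{(1-p)(1-q)}\Big),\qquad N=mI .$$

Let $D$ be the Kullback–Leibler divergence $D(\mathrm{Bern}(p)\,\|\,\mathrm{Bern}(q))$. **Throughout, we assume that for a constant $B\ge1$,**

$$0<\lambda\le B,\qquad B^{-1}\log n\le N\le B\log n. \tag{A}$$

The second condition selects the scale of the transition found in [1]. The first is a real restriction. It allows sparse and dense graphs, but excludes planted cliques and noiseless colorings.

- **The entropy barrier.** The graph may contain spurious dense sets. This is governed by
$$g=\tfrac12mD-\log(n/K).$$

- **The swap barrier.** An isolated node may look as good as a cluster member. Cut $\{0,\dots,m\}$ into consecutive bins $J_0,J_1,\dots$ of $\lceil1/\lambda\rceil$ integers (the last may be shorter). Writing $\bar x=\min\{x,1\}$, put
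$$\alpha_i=n_2\,\mathbb P(\mathrm{Bin}(m,q)\in J_i),\qquad \beta_i=K\,\mathbb P(\mathrm{Bin}(m,p)\in J_i),\qquad \chi=r\sum_i\bar\alpha_i\bar\beta_i .$$

- **The cycle barrier.** Nodes of different clusters may trade places around a cycle. Let $\varphi$ be the standard normal density, and let $\Lambda(x)$ be the norm of the operator on $L^2[0,x]$ with kernel $\varphi(s-t)$, with $\Lambda(0)=0$. Put
$$\tau=\sqrt{pq}\,e^{I/2},\qquad \sigma^2=\tfrac12\lambda^2m\tau(1-\tau),\qquad \nu=n_1e^{-N},\qquad \rho=\nu\,\Lambda\!\Big(\frac{\log r}{\sigma}\Big).$$

Recovery is impossible if $g\to-\infty$. Suppose instead that

$$\frac{g}{1+(\log n)/\sqrt K}\to\infty. \tag{G}$$

For bounded $r$, we show that $P^*\to1$ **if and only if** $\chi\to0$ and $\rho\to0$. For $r\to\infty$ and $\rho$ bounded away from $1$, we show that $P^*\to1$ **if and only if** $\chi\to0$ and eventually $\rho<1$. The cases left undecided lie in two strips: $\rho\to1$ with $r\to\infty$, and $-O(1)\le g\le O(1+(\log n)/\sqrt K)$.

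**Table 1.** The critical value of $N$ when $n_2=0$ and either $p\le1/2$ or $r\le\sqrt n$. Here $\sigma\asymp\sqrt{\log n}$.

| Number of clusters | Critical value of $N$ |
|---|---|
| fixed $r\ge2$ | $\log n-\frac12\log\log n+O(1)$ |
| $1\ll\log r\ll\sigma$ | $\log n-\log(\sigma\sqrt{2\pi})+\log\log r+o(1)$ |
| $\log r\sim x\sigma$ | $\log n+\log\Lambda(x)+o(1)$ |
| $\log r\gg\sigma$ | $\log n+o(1)$ |

### 1.2 Related Work

**Planted partition.** The leading constant is due to Abbe, Bandeira and Hall [2] and Mossel, Neeman and Sly [3] for $r=2$, and to Abbe and Sandon [4] for fixed $r$. First-order results for growing $r$ appear in [5, 6] and [7, Appendix G]. The closest result to ours is in [3]. It gives a necessary and sufficient condition for $r=2$, $n_2=0$ and all $p,q$, including the first row of Table 1 for $r=2$.

**One hidden cluster.** For $r=1$ and bounded likelihood ratios, Hajek, Wu and Xu [8] found the first-order forms of the entropy and swap barriers. They explicitly left the boundary open. Under (G), our results decide it, and for $K\gg\log n$ they give the success probability there.

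**Cycles.** Li [9] decomposes a competing partition into cycles in a Gaussian model with fixed community sizes. The condition $\nu=1$ parallels the planted matching threshold of Ding, Wu, Xu and Yang [10]. Confining partial sums to an interval of logarithmic length in a moment computation is an idea from the study of light paths and cycles by Mathieu and Wilson [11], Ding [12], and Ding, Sun and Wilson [13].

### 1.3 Preliminaries

Let $\mathcal Y$ be the set of clusterings, $Y^*$ the true one, and $A$ the adjacency matrix. The MLE maximizes the number of in-cluster edges over $\mathcal Y$. With ties broken uniformly, its success probability is $P^*$.

We write $e(S)$ for the number of edges in $S$, and $e(v,S)$ for the number of neighbors of $v$ in $S$. For $v\in V_1$, let $C(v)$ be its cluster and $d(v)=e(v,C(v))$. Constants $c,C>0$ do not depend on $n$ and may change between lines. "W.h.p." means with probability $1-o(1)$.

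## 2 The Impossible Regime

Each barrier alone prevents recovery.

**Theorem 1.** Assume (A).

(a) If $g\to-\infty$, then $P^*\to0$.

(b) If $\chi\to\infty$, then $P^*\to0$. If $\liminf\chi>0$, then $\limsup P^*<1$.

(c) Let $r$ be bounded. If $\rho\to\infty$, then $P^*\to0$. If $\liminf\rho>0$, then $\limsup P^*<1$.

(d) If $r\to\infty$ and $\liminf\rho>1$, then $P^*\to0$.

The obstruction in (d) is not local. Suppose $\log r\gg\sigma$ and $\nu>1$ is fixed. By (3) and (5) below, the expected number of improving cycles of length $\ell$ is $O(\nu^\ell/\sigma)$. Thus no cycle of bounded length improves on $Y^*$, and yet every estimator fails.

## 3 The Hard Regime and the MLE

The next theorem shows that there is no fourth barrier.

**Theorem 2.** Assume (A), (G) and $\chi\to0$. Assume also that $\rho\to0$, or that $r\to\infty$ and $\limsup\rho<1$. Then w.h.p. $Y^*$ is the unique maximizer of the likelihood.

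Without isolated nodes $\chi=0$, and (G) is often automatic.

**Corollary 3.** Assume (A), $n_2=0$, $r\ge2$, and either $p\le1/2$ or $r\le\sqrt n$. Put
$$N^*=\log n+\log\Lambda\big((\log r)/\sigma\big).$$
If $r\to\infty$, then for every fixed $\varepsilon>0$, we have $P^*\to1$ when $N\ge N^*+\varepsilon$ and $P^*\to0$ when $N\le N^*-\varepsilon$. If $r$ is bounded, then $P^*\to1$ if and only if $N-N^*\to\infty$.

For $p\le1/2$ this covers cluster sizes down to order $\log n$.

## 4 The Critical Window and a Sorting Problem

Shuffle $K$ samples of $\mathrm{Bin}(m,p)$ with $n_2$ samples of $\mathrm{Bin}(m,q)$, all independent. The *sorting problem* is to identify the first group. The optimal rule takes the $K$ largest samples and breaks ties uniformly. It succeeds with probability

$$\psi=\int(1-F_p)^K\,d\big(F_q^{\,n_2}\big),$$

where $F_\pi$ is the distribution function of $\mathrm{Bin}(m,\pi)$ plus an independent uniform variable on $[0,1]$.

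**Theorem 4.** Assume (A), (G), $n_2\ge n/B$ and $K/\log n\to\infty$. Then, for any $r\ge1$,
$$P^*=\psi^{\,r}+o(1).$$

## 5 Proofs

We pass to subsequences freely. In particular, we assume that $r$ is constant or tends to infinity, and that $(\log r)/\sigma$ and $\log K/\log n$ have limits in $[0,\infty]$.

### 5.1 Basic Estimates

Let $\pi_z$ have log-odds $\log\frac{\tau}{1-\tau}+z$, and put $f(z)=\pi_z(1-\pi_z)$ and $h=\lambda/2$. Then $\pi_{-h}=q$ and $\pi_h=p$. Taylor's formula for $\log(1+e^u)$ gives

$$p-q=\int_{-h}^hf,\qquad D=\int_{-h}^h(h+z)f(z)\,dz,\qquad I=\int_{-h}^h(h-|z|)f(z)\,dz. \tag{1}$$

Since $|f'|\le f$, each of $I$, $D$, $D-I$, $\lambda(p-\tau)$ and $\lambda(\tau-q)$ is of order $\lambda^2\tau(1-\tau)$. Hence $\sigma^2\asymp\log n$ and $K\ge c\log n$. If $Z$ is a sum of $k$ independent Bernoulli variables with means in $[q,p]$, Bernstein's inequality gives

$$\mathbb P(\lambda|Z-\mathbb EZ|\ge y)\le2\exp\big(-cy^2/(kI+y)\big). \tag{2}$$

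Rescaled to $[0,1]$, the kernel defining $\Lambda(x)$ is $x\varphi(x(s-t))$. So $\Lambda(x)\sim x/\sqrt{2\pi}$ as $x\to0$, and $\Lambda(x)\le\Lambda(ax)\le a\Lambda(x)$ for $a\ge1$. Also $\Lambda\le1$, and constant test functions show that $\Lambda(x)\to1$ as $x\to\infty$.

**Paths, cycles and chains.** The *gain* $G(Y)$ is half the log-likelihood ratio of $Y$ to $Y^*$. It equals $\lambda/2$ times the change in the number of in-cluster edges.

A *path* with $j\ge0$ steps is a sequence $v_1,\dots,v_{j+1}$ of nodes in distinct clusters. Its steps and partial sums are

$$X_i=\tfrac\lambda2\big[e(v_i,C(v_{i+1})\setminus v_{i+1})-d(v_i)\big],\qquad S_i=X_1+\dots+X_i .$$

A *cycle* of length $\ell\ge2$ is defined likewise, with $v_{\ell+1}=v_1$. Letting each $v_i$ replace $v_{i+1}$ has gain $S_\ell$.

A *chain* is a path together with a node $u\in V_2$. Here $u$ replaces $v_1$, each $v_i$ replaces $v_{i+1}$, and $v_{j+1}$ becomes isolated. The gain is $S_j$ plus the *end term* $\frac\lambda2[e(u,C(v_1)\setminus v_1)-d(v_{j+1})]$. A chain with no steps is a *swap*.

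Distinct steps of a path or cycle use disjoint pairs of nodes, so they are independent.

Fix a node $x_a$ in each $C_a$. The *offer* of $u\in V_2$ to $C_a$ is $o_a(u)=e(u,C_a\setminus x_a)$. Offers are independent $\mathrm{Bin}(m,q)$ variables, independent of the graph on $V_1$. Put $M_a=\max_uo_a(u)$ and $d_a=\min_{v\in C_a}d(v)$.

**Tilting.** Suppose $Y$ separates $k$ pairs that $Y^*$ keeps together. Then $\mathbb Ee^{G(Y)}=e^{-kI}$, and weighting by $e^{G(Y)}$ makes all $2k$ changed pairs independent $\mathrm{Bern}(\tau)$. Likewise, let $\xi$ be $\lambda/2$ times the difference of two independent $\mathrm{Bin}(m,\tau)$ variables. For a step $X$ and any $F\ge0$,

$$\mathbb E[e^XF(X)]=e^{-N}\,\mathbb EF(\xi). \tag{3}$$

Since $m\tau(1-\tau)\to\infty$, the local limit theorem for Bernoulli sums gives, uniformly over $z\in\frac\lambda2\mathbb Z$,

$$\mathbb P(\xi=z)=\frac{\lambda}{2\sigma}\big(\varphi(z/\sigma)+o(1)\big). \tag{4}$$

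Summing a geometric series, we obtain for every real $y$

$$\mathbb P(X\ge y)\le Ce^{-N-y}/\sigma. \tag{5}$$

**Lemma 1.** Let $H\to\infty$ with $H=O(\sigma)$. There is $\theta=(1+o(1))\Lambda(H/\sigma)\asymp H/\sigma$ with the following properties.

(i) A walk with steps $\xi$, started at $x\in\frac\lambda2\mathbb Z$, lies in $[0,H]$ at times $1,\dots,j$ with probability at most $C\theta^j$. If $x\in[0,H]$, the probability is at least $c\theta^j$.

(ii) Fix $\eta,\delta>0$. For steps $\xi+\eta$ and any real starting point, the probability is at most $C((1+\delta)\theta)^j$ for large $n$.

*Proof.* Let $\theta$ be the top eigenvalue of the matrix $(\mathbb P(\xi=y-x))$ indexed by $[0,H]\cap\frac\lambda2\mathbb Z$. View it as a step-function kernel. By (4), after rescaling it is within a factor $1+o(1)$ of $\varphi(s-t)$ on an interval of length $(H+O(1))/\sigma$. This gives the asymptotics of $\theta$.

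All entries are of order $\lambda/\sigma$, so the entries of the Perron vector are comparable. The row sums of the $j$th power are therefore of order $\theta^j$. From any starting point, the first step lands in $[0,H]$ with probability $O(H/\sigma)$. This proves (i).

For (ii), list the allowed positions at each time in increasing order. There are no more of them than before, and each has moved by $O(1)$. By (4), each transition probability is at most $1+o(1)$ times the corresponding matrix entry. ∎

**Lemma 2.** Let $(U_v)_{v\in C_a}$ be i.i.d. and independent of the edges inside $C_a$. Let $Z$ count the $v\in C_a$ for which $(d(v),U_v)$ lies in a given set. Then $\mathbb P(Z>0)\ge\mathbb EZ/(2+\mathbb EZ)$.

*Proof.* Let $Z_v$ be the indicators. Given $A_{vv'}$, the variables $Z_v$ and $Z_{v'}$ are i.i.d. So their covariance is $\operatorname{Var}\mathbb E[Z_v\mid A_{vv'}]$. For fixed $v$, these $m$ variances sum to at most $\operatorname{Var}Z_v$, by orthogonality. Hence $\operatorname{Var}Z\le2\mathbb EZ$. Now use $\mathbb P(Z>0)\ge(\mathbb EZ)^2/\mathbb EZ^2$. ∎

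Put $w=\lambda\lceil1/\lambda\rceil\in[1,1+B]$ and $f_i=\bar\alpha_i\bar\beta_i$.

**Lemma 3.** Let $n_2\ge1$, $\kappa\ge1$ and $y\in\mathbb R$. The sum of $\bar\alpha_i\bar\beta_{i'}$ over all $i,i'$ with $\beta_i\le\kappa$, $\alpha_{i'}\le\kappa$ and $w(i-i')/2\ge y$ is at most $C\kappa e^{-y}\chi/r$.

*Proof.* The ratio of the two binomial mass functions at $t$ is proportional to $e^{-\lambda t}$. So $e^{wi}\alpha_i/\beta_i$ is constant in $i$ up to a bounded factor. For the pairs in the sum,

$$\frac{(\bar\alpha_i\bar\beta_{i'})^2}{f_if_{i'}}=\frac{\bar\alpha_i}{\bar\beta_i}\,\frac{\bar\beta_{i'}}{\bar\alpha_{i'}}\le\kappa^2\,\frac{\alpha_i}{\beta_i}\,\frac{\beta_{i'}}{\alpha_{i'}}\le C\kappa^2e^{-w(i-i')}.$$

For each value of $i-i'$, Cauchy–Schwarz gives $\sum\sqrt{f_if_{i'}}\le\chi/r$. Sum over these values. ∎

### 5.2 Proof of Theorem 1

**Part (a).** Let $L^*$ be the log-likelihood ratio of the model with clusters $Y^*$ against $G(n,q)$. It has mean $n_1mD/2$ and variance $O(n_1\log n)$. A change of measure gives
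$$P^*\le\mathbb P(L^*>x)+e^x/|\mathcal Y|.$$
Since $n!/n_2!\ge(n/e)^{n_1}$ and $K\ge c\log n$,
$$\log|\mathcal Y|=\log\frac{n!}{n_2!\,K!^r\,r!}\ge n_1\big(\log(n/K)-C\big).$$
Take $x=n_1(mD-g)/2$. Both terms vanish, the first by Chebyshev's inequality.

**Part (b).** Call $(a,i)$ *shared* if $J_i$ contains both an offer to $C_a$ and a degree $d(v)$ with $v\in C_a$. The corresponding swap has likelihood at least $e^{-w}$ times that of $Y^*$. Different shared pairs give different swaps.

Give $(a,i)$ the weight $f_i$. We claim that a set of pairs of total weight $x$ contains a shared pair with probability at least $x/(6+x)$.

Let $x^{(a)}$ be the weight of its pairs with first coordinate $a$. Let $\mu$ be the sum of $\bar\beta_i$ over those of them whose bin contains an offer to $C_a$. These events are pairwise negatively correlated and have probabilities at least $\bar\alpha_i/2$. So $\mathbb E\mu\ge x^{(a)}/2$ and $\operatorname{Var}\mu\le\mathbb E\mu$. By Lemma 2 and Cauchy–Schwarz, one of these pairs is shared with probability at least

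$$\mathbb E\frac{\mu}{2+\mu}\ge\frac{(\mathbb E\mu)^2}{\mathbb E[\mu(2+\mu)]}\ge\frac{x^{(a)}}{6+x^{(a)}}.$$

Different clusters are independent, and $\prod_a(1+x^{(a)}/6)\ge1+x/6$. This proves the claim.

The posterior $\pi$ satisfies $\mathbb E\pi(Y^*)=\mathbb E\sum_Y\pi(Y)^2\ge(P^*)^2$. The claim therefore gives $(P^*)^2\le1-c\chi/(6+\chi)$. If $\chi\to\infty$, fix $k$ and split the pairs into $k$ sets of diverging weight, which is possible since $f_i\le1$. Then w.h.p. $\pi(Y^*)\le1/(1+ke^{-w})$. As $k$ is arbitrary, $P^*\to0$.

**Part (c).** Here $r\ge2$ and $\rho\asymp\nu/\sigma$. By (3) and (4), the expected number of $v\in C_1$ with $\frac\lambda2[e(v,C_2\setminus x_2)-d(v)]>B$ is at least $c\rho$. By Lemma 2, such a node exists with probability at least $c\rho/(2+c\rho)$. The same holds with the two clusters exchanged.

Both events increase with cross edges and decrease with in-cluster edges, so Harris's inequality applies. When both occur, exchanging the two nodes has positive gain. Hence $P^*\le1-(c\rho/(2+c\rho))^2$.

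**Part (d).** Let $H=\min\{(1-\delta)\log r,\ \sigma/\delta\}$. For small fixed $\delta$, the properties of $\Lambda$ give $\nu\theta\ge1+c$. Put $\ell=\lceil H\rceil$. For an ordered cycle $\gamma=(v_1,\dots,v_\ell)$, let $E_\gamma$ be the event that

$$S_i\in[0,H]\ \text{ and }\ d(v_i)\ge m(q+\tau)/2\ \text{ for all }i,\qquad 0<S_\ell\le B .$$

Let $Z=\sum_\gamma\mathbf 1_{E_\gamma}$. If $Z>0$, the MLE fails.

*First moment.* Under the tilted law, Lemma 1 and (4) show that the conditions on the $S_i$ hold with probability at least $c\theta^{\ell-1}/\sigma\asymp\theta^\ell/H$. This is at least $e^{-C\sigma}$, since $H\log(\sigma/H)\le\sigma$. By (2), the degree conditions fail with tilted probability at most $\ell n^{-c}$, which is negligible in comparison. Since $\ell^2=o(r)$, there are $(1-o(1))n_1^\ell$ cycles. Thus

$$\mathbb EZ\ge c(\nu\theta)^\ell/H\gg\ell. \tag{6}$$

*Second moment.* Fix $\gamma$, reveal all pairs used by its steps, and suppose $E_\gamma$ holds. For another cycle $\gamma'$, give each index $i$ a type:

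- Type 0: $\gamma$ does not visit $C(v_i')$.
- Type 1: $\gamma$ visits $C(v_i')$, but $v'_i\notin\gamma$.
- Type 2: $v_i'=v_s$ for some $s$, and $C(v'_{i+1})\ne C(v_{s+1})$.
- Type 3: $v_i'=v_s$ for some $s$, and $C(v'_{i+1})=C(v_{s+1})$.

Let $a$ be the number of indices of type 1 or 2. Type 3 is never followed by type 0. So if $a=0$, either $E_{\gamma'}$ is independent of the revealed pairs or $\gamma'$ is a rotation of $\gamma$. These cycles contribute at most $\mathbb EZ+\ell$ to $\mathbb E[Z\mid E_\gamma]$.

Let $a\ge1$. Bound $\mathbf 1_{E_{\gamma'}}$ by $\prod_ie^{X'_i}\mathbf 1\{S'_i\in[0,H]\}$. The steps remain independent after conditioning, and we integrate them from last to first.

- A block of $k$ consecutive type 0 steps uses no revealed pair. By (3) and Lemma 1, it contributes at most $C(e^{-N}\theta)^k$. There are at most $a+1$ maximal blocks.
- A type 1 step uses at most two revealed pairs, and resampling them changes it by at most $B$. By (3) and (4), it contributes at most $Ce^{-N}\theta$.
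- In a type 2 step, the pairs from $v_s$ to $C(v'_{i+1})$ are unrevealed, and $d(v_s)\ge m(q+\tau)/2$. By (2), $|X_i'|\le H$ has probability at most $n^{-c}$. Since $e^H=n^{o(1)}$, the contribution is at most $n^{-c}$ with a smaller $c$.
- A maximal cyclic run of type 3 steps copies consecutive steps of $\gamma$, except that its last step may differ by $\lambda/2$. Its sum is at most $H+2B$. There are at most $a$ such runs.

There are at most $(2\ell^2)^a$ type patterns. Given one, a node of type 0, 1 or 2 has at most $n_1$, $\ell n_1/r$ or $\ell$ choices respectively, and a run of type 3 has at most $\ell$ choices. Since $\nu\theta\ge1$,

$$\mathbb E[Z\mid E_\gamma]\le\mathbb EZ+\ell+C(\nu\theta)^\ell\sum_{a\ge1}\Big(C\ell^4e^H\big(r^{-1}+n^{-c}\big)\Big)^a .$$

The sum is $o(1/H)$ by the choice of $H$. With (6), this gives $\mathbb EZ^2\le(1+o(1))(\mathbb EZ)^2$. So $Z>0$ w.h.p. ∎

### 5.3 Proof of Theorem 2

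We first restrict attention to clusterings near $Y^*$. We then split such a clustering into cycles and chains, and bound the gains of these pieces and their interaction.

Call $Y$ *near* if each of its clusters has at most $k_0$ nodes outside some true cluster. Let $\Pi_{\rm all}$ be the conditional probability, given $(A,Y^*)$, that a uniformly chosen likelihood maximizer over $\mathcal Y$ is $Y^*$. Define $\Pi_{\rm near}$ likewise, maximizing over near clusterings.

**Lemma 4.** Under (G), there is a choice $k_0=\max\{C,Kn^{-c}\}$ for which
$$P^*=\mathbb E\Pi_{\rm all}\ge\mathbb E\Pi_{\rm near}-o(1).$$

*Proof.* The log-likelihood ratio of a pair $e$ is $L_e=D+\lambda(A_e-p)$. We have $\mathbb Ee^{L_e}\le e^{C_0I}$ for in-cluster pairs, and $\mathbb Ee^{L_e}=1$ for the others. Write $L(S)$ for the sum over pairs in $S$, and $L(T,T')$ for the sum over pairs between $T$ and $T'$. Let $\mathcal F$ be the family of $K$-sets $S$ satisfying

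$$L(S)\ge KmD/2-C_1\sqrt K\log n, \tag{7}$$
$$L(T,S\setminus T)\ge\tfrac34|T|mD\quad\text{for all }T\subset S\text{ with }k_0\le|T|\le K/8. \tag{8}$$

We show that w.h.p. $\mathcal F$ contains every true cluster, and each member of $\mathcal F$ has at most $k_0$ nodes outside some true cluster. The estimator that maximizes the likelihood using only clusters in $\mathcal F$ then succeeds with probability at least $\mathbb E\Pi_{\rm near}-o(1)$.

*True clusters.* By (2), all of them satisfy (7) w.h.p. if $C_1$ is large. Also by (2), a given $k$-subset of a true cluster violates (8) with probability at most $n^{-c_1k}$. Decrease $c_1$ so that $e^{-mD/4}\le n^{-c_1}$, and take $k_0=\max\{4/c_1,Kn^{-c_1/5}\}$. Then

$$\sum_{k_0\le k\le K}n(eK/k)^{2k}n^{-c_1k}\to0, \tag{9}$$

and a union bound gives (8).

*Sets with large overlap.* Suppose $|S\setminus C_a|=k\in[k_0,K/8]$. Since $g>0$, the number of such sets is at most
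$$r\tbinom Kk\tbinom nk\le n(eK/k)^{2k}e^{kmD/2}.$$
By Markov's inequality, each satisfies (8) for $T=S\setminus C_a$ with probability at most $e^{-3kmD/4}$. By (9), w.h.p. none lies in $\mathcal F$.

*Other sets.* Fix a small $x\in(0,1/8)$. Call $T$ *scattered* if it meets each true cluster in at most $xK$ nodes, and let $h(T)$ be its number of in-cluster pairs. We claim that for $k\le K$,

$$\sum_{T\text{ scattered},\,|T|=k}e^{C_0Ih(T)}\le\frac{n^k}{k!}e^{kg/2}\le e^{K+k(mD-g)/2}. \tag{10}$$

Build $T$ one node at a time. If it currently meets each $C_a$ in $s_a$ nodes, the choices of the next node have total weight

$$n+K\sum_a\big(e^{C_0Is_a}-1\big)\le\min\big\{n^{1+Cx},\ n+CKn^{Cx}\log n\big\}.$$

If $g\ge mD/4$, the first bound is at most $ne^{g/2}$ for small $x$. Otherwise $n/K\ge e^{mD/4}\ge n^{c_1}$, and the second bound is $(1+o(1))n$. This proves (10).

By (10) and Markov's inequality, some scattered $K$-set satisfies (7) with probability at most $\exp(K-Kg/2+C_1\sqrt K\log n)$. This vanishes by (G).

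Each remaining $S$ consists of a scattered set $T$, of size $k$, and between $1$ and $1/x$ intersections $P_i$ with true clusters, of sizes $s_i\in(xK,7K/8]$. The $P_i$ can be chosen in $e^{o(K\log n)}$ ways. By (2), w.h.p. all $r2^K$ subsets $P$ of true clusters satisfy $L(P)\le\binom{|P|}2D+o(K\log n)$. Moreover,

$$\binom K2-\sum_i\binom{s_i}2=\frac{km}2+\frac12\sum_is_i(K-s_i)\ge\frac{km}2+\frac{xK^2}{16}.$$

So (7) forces $L(S)-\sum_iL(P_i)\ge kmD/2+cK\log n$. The exponential of the left side has mean at most $e^{C_0Ih(T)}$. By (10), the union bound over all such $S$ is $e^{-cK\log n+o(K\log n)}$. ∎

**Lemma 5.** Under the assumptions of Theorem 2, there is $\eta>0$ such that the following holds w.h.p. for each fixed $\omega>0$. Every cycle of length $\ell$ has gain below $-\eta\ell$, and every chain with $j$ steps has gain below $-\eta j-\omega$.

*Proof.* Put $H=\log r$. If $r\ge2$, then

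$$\nu/\sigma\le C\rho/\min\{H,\sigma\}\to0. \tag{11}$$

Write $\tilde S_i=S_i+\eta i$. Call a $j$-step walk *admissible* if $\tilde S_j\ge-H$ and $\tilde S_t-\tilde S_s\le H$ for all $0\le s\le t\le j$. Such a walk stays in $[-2H,H]$. By (3),

$$\Gamma:=\sum_{j=0}^{r-1}n_1^j\,\mathbb E\big[e^{\tilde S_j};\text{admissible}\big]=\sum_{j=0}^{r-1}(\nu e^\eta)^j\,\mathbb P(\text{a $j$-step $\xi$-walk is admissible}).$$

*Step 1: $\Gamma=O(1)$ for small $\eta$.* This is trivial for $r=1$. For constant $r\ge2$, the terms are at most $(C\nu/\sigma)^j$. If $H/\sigma\to\infty$, then $\limsup\nu<1$, which suffices.

In the remaining case $H\to\infty$ and $H=O(\sigma)$. Divide $[-2H,0]$ into at most $1+2/\delta$ intervals of length at most $\delta H$. The running minimum of $\tilde S$ moves through them monotonically. While it stays in one of them, the walk stays in a fixed interval of length $(1+\delta)H$. Summing over the durations of these stretches, Lemma 1(ii) gives

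$$\Gamma\le\Big(C\sum_{j\ge0}\big(e^\eta(1+\delta)^3\rho\big)^j\Big)^{1+2/\delta}.$$

This is bounded for small fixed $\delta$ and $\eta$.

*Step 2: w.h.p. no path has $\tilde S_j>H$.* In a shortest such path, the first $j-1$ steps are admissible. Replace its last node by the node $x_b$ of the same cluster, which changes $\tilde S_j$ by at most $B$. There are now at most $rn_1^j$ choices. Apply (5) to the last step, given the others. The total probability is at most $Cre^{-H}\Gamma\nu/\sigma$, which vanishes by (11).

*Step 3: cycles.* Suppose $\tilde S_\ell\ge0$. On the event of Step 2, the last step raises $\tilde S$ by at most $H$, so the first $\ell-1$ steps are admissible. By (5), the expected number of such cycles is at most $C\Gamma\nu/\sigma\to0$.

*Step 4: chains.* Assume $n_2\ge1$. Put $\Delta_{ab}=\frac\lambda2(M_a-d_b)$ if the bin of $M_a$ has $\beta_i\le1$ and the bin of $d_b$ has $\alpha_{i'}\le1$. Otherwise put $\Delta_{ab}=-\infty$.

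We have $\mathbb P(M_a\in J_i)\le\bar\alpha_i$ and $\mathbb P(d_b\in J_i)\le\bar\beta_i$. So all $\Delta_{ab}$ are finite with probability at least $1-2\chi$. By independence and Lemma 3,

$$\mathbb P(\Delta_{ab}\ge y)\le Ce^{-y}\chi/r\quad\text{for all real }y. \tag{12}$$

In particular, w.h.p. $\Delta_{ab}<H-\omega-B$ for all $r^2$ pairs $(a,b)$.

Consider a chain from $C_a$ to $C_b$ with gain at least $-\eta j-\omega$, and replace the last node of its path by $x_b$. The new path satisfies $\tilde S_j+\Delta_{ab}\ge-\omega-B$, so on the events above it is admissible. Its steps are independent of $\Delta_{ab}$, and there are at most $rn_1^j$ such paths. By (12), the total probability is at most $Ce^\omega\Gamma\chi\to0$. ∎

**Decomposition.** Let $Y\neq Y^*$ be near. Since $k_0<K/2$, its clusters match the true ones bijectively. Draw an arc from the old to the new location of each moved node, treating $V_2$ as one location. This multigraph is balanced, so it splits into simple directed cycles. These are cycles and chains in our sense.

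Fix such a splitting, with $j$ chains and $k$ steps in total. Let $\mathrm{In}_a$ and $\mathrm{Out}_a$ be the sets of nodes entering and leaving $C_a$, of common size $k_a\le k_0$. Then $\sum_ak_a=k+j$, and the splitting matches $\mathrm{In}_a$ with $\mathrm{Out}_a$. Counting edges gives

$$G(Y)=\sum_{\text{pieces}}\text{gain}+R,\qquad R=\frac\lambda2\sum_a\big[e(\mathrm{In}_a)+e(\mathrm{Out}_a)-e'(\mathrm{In}_a,\mathrm{Out}_a)\big], \tag{13}$$

where $e'$ counts the edges between the two sets other than matched pairs.

**Lemma 6.** Assume (G), and that $r=1$ or $\nu\le\sigma$. For each $\eta>0$ there is $\omega$ such that w.h.p. every near $Y\ne Y^*$ with $G(Y)\ge0$ has $R\le\eta k+\omega j$.

*Proof.* Put $Q=\sum_ak_a(k_a-1)\le k_0(k+j)$. The clustering $Y$ separates at least $\sum_ak_a(K-k_a)=m(k+j)-Q$ true pairs. Therefore

$$\mathbb Ee^{G(Y)}\le e^{-N(k+j)+IQ}. \tag{14}$$

Encode $Y$ by listing the nodes of its pieces and marking where each cycle or chain starts. There are at most $(3n_1)^{k+j}n^j$ lists. In each case below, we bound the probability of a violation by

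$$o(1)+\sum_{k+j\ge1}(C\nu)^{k+j}\,n^{j-c(\eta k+\omega j)}, \tag{15}$$

with $c$ independent of $\omega$. This vanishes for large $\omega$, because either $\nu\le\sigma$, or else $r=1$, $k=0$ and $\nu\le n$.

*Case 1: $K\ge n^c$.* Here $k_0\le Kn^{-c_2}$ for some $c_2>0$. The coefficients of the pairs in $R$ sum to zero. So $R=\sum_ez_e(A_e-\tau)$, with at most $2Q$ terms and $|z_e|\le2\lambda$.

After weighting by $e^{G(Y)}$, the $A_e$ are independent with means in $[q,p]$. For $t\ge0$, each term then satisfies

$$\log\mathbb Ee^{tz_e(A_e-\tau)}\le2t\lambda(p-q)+Ct^2\lambda^2\tau(1-\tau)e^{2Bt}\le CIe^{3Bt}.$$

Take $t=c_2(\log n)/(6B)$, so that $Ik_0e^{3Bt}\to0$. With (14),
$$\mathbb P(G(Y)\ge0,\ R>y)\le(Ce^{-N})^{k+j}e^{-ty}.$$
This gives (15).

*Case 2: $K=n^{o(1)}$.* Now $k_0$ is constant. Let $s=\sum_a(k_a-1)^+$ be the number of list entries whose cluster appeared earlier in the list. Then $R\le Bk_0s$. So a violation requires

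$$s\ge c(\eta k+\omega j),\qquad j\le C(k+j)/\omega. \tag{16}$$

Call $v\in V_1$ *weak* if $\lambda d(v)\le\lambda mp-\delta\log n$, or if $\lambda e(v,C_a)\ge\lambda mp-2\delta\log n$ for some $C_a\ne C(v)$. The first event has probability at most $n^{-c}$, by (2). Markov's inequality for the likelihood ratio bounds the probability of the second by $Cre^{-mD}n^{2\delta}$. Since $r\le e^{mD/2}$, this is also at most $n^{-c}$ for small $\delta$. Hence the number $W$ of weak nodes is w.h.p. at most $n_1n^{-c}$, with a smaller $c$.

A step from a node that is not weak is at most $-\frac\delta2\log n$. By (3) and a union bound, w.h.p. all steps and end terms are at most $4\log n$. So (13) gives

$$0\le G(Y)\le C(k+j)+4(j+W)\log n-\tfrac\delta2(k-W)\log n .$$

For large $\omega$, this and (16) imply $k+j\le CW\le rn^{-c}$.

A list entry in a repeated cluster therefore has at most $(k+j)K\le n_1n^{-c}$ choices. The positions of these entries can be chosen in at most $2^{k+j}$ ways. Combining this with (14) and (16) gives (15). ∎

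To prove Theorem 2, take $\eta$ from Lemma 5. Take $\omega$ from Lemma 6, which applies by (11). By (13), w.h.p. no near $Y\ne Y^*$ has $G(Y)\ge0$. Lemma 4 then gives $\mathbb E\Pi_{\rm all}\to1$. Finally, $\Pi_{\rm all}\le1/2$ unless $Y^*$ is the unique maximizer. ∎

### 5.4 Proof of Corollary 3

We have $\chi=0$ and $\rho=e^{N^*-N}$. By Theorems 1 and 2, it suffices to derive (G) from $N\ge N^*$.

If $r\le\sqrt n$, then $N\ge(1-o(1))\log n$ and $D\ge(1+c)I$ give $g\ge c\log n$, which implies (G).

Suppose $r>\sqrt n$ and $p\le1/2$. In (1), $f$ is increasing on $[-h,h]$, and $f'\ge chf(0)$ on $[0,h/3]$. The function $z+2|z|-h$ has integral zero on $[-h,h]$ and changes sign only at $h/3$. Therefore

$$D-2I=\int_{-h}^h(z+2|z|-h)\big(f(z)-f(h/3)\big)\,dz\ge\frac{h^2}2\big(f(h/3)-f(0)\big)\ge cI^2 .$$

Here $N^*=\log n-o(1)$, so $g\ge\log K+c(\log n)^2/K-o(1)$. This tends to infinity. By the AM–GM inequality, it is also at least $c\sqrt{\log K}\,(\log n)/\sqrt K$. So (G) holds. ∎

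### 5.5 Proof of Theorem 4

Replace the degrees $d(v)$ by independent $\mathrm{Bin}(m,p)$ variables $d'(v)$, and keep the offers. This gives $r$ independent sorting problems. Let $\Pi'$ be the conditional probability that all are solved, so that $\mathbb E\Pi'=\psi^r$.

If $\chi\to\infty$, the proof of Theorem 1(b) applies to both models, and both $P^*$ and $\psi^r$ vanish. So assume $\chi=O(1)$.

*Step 1: $\nu\to0$ if $r\ge2$.* Suppose that $\nu\ge c$. There are order $\sigma$ bins within $\sigma/\lambda$ of $m\tau$. For these, tilting and the local limit theorem give
$$\alpha_i\beta_i\ge cn_2Ke^{-N}/\sigma^2\ge cn/(r\sigma^2).$$
By (2), $\alpha_i\le n^{1-c}$ and $\beta_i\le Kn^{-c}$. Hence $\alpha_i\ge1$ and $r\beta_i\ge1$. This gives $\chi\ge c\sigma$, a contradiction.

*Step 2: truncation.* Define the tails
$$\alpha_\ge(t)=n_2\,\mathbb P(\mathrm{Bin}(m,q)\ge t),\qquad\beta_\le(t)=K\,\mathbb P(\mathrm{Bin}(m,p)\le t).$$
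Fix $\varepsilon\in(0,1)$, on which constants may now depend. Let $t_+$ be the largest integer with $\beta_\le(t_+-2)\le1/\varepsilon$. Let $t_-$ be the smallest integer with $\alpha_\ge(t_-+2)\le1/\varepsilon$. Let $\mathcal G$ be the event that $M_a\le t_+$ and $d_a\ge t_-$ for all $a$.

Given offers with some $M_a>t_+$, Lemma 2 yields a swap of positive gain with probability at least $1-2\varepsilon$. Given degrees with some $d_a<t_-$, there is one with probability at least $1-e^{-1/\varepsilon}$. So in either model, success outside $\mathcal G$ has probability at most $3\varepsilon$.

W.h.p. all $M_a\ge mq-1$. Hence $\mathbb P(\mathcal G)\to0$ in both models if $t_+<mq-1$. By Lemma 2, the same holds if $r\beta_\le(t_--1)\to\infty$. In these cases $|P^*-\psi^r|\le3\varepsilon+o(1)$. Otherwise, since a binomial median is within $1$ of the mean,

$$t_\pm\in[mq-3,mp+3],\qquad r\beta_\le(t_--1)=O(1).$$

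Within $O(1/\lambda)$ of $[mq,mp]$, consecutive values of either binomial mass function have ratio $e^{O(\lambda)}$. The same then holds for the two tails. So for fixed $h$, bins meeting $(-\infty,t_++h/\lambda]$ have $\beta_i\le C_h$, and bins meeting $[t_--h/\lambda,\infty)$ have $\alpha_i\le C_h$.

Call $(u,v)\in V_2\times C_a$ *$h$-close* if
$$o_a(u)\le t_+,\qquad d(v)\ge t_-,\qquad\lambda\big(o_a(u)-d(v)\big)\ge-h.$$
Both counts then lie in $[t_--h/\lambda,\ t_++h/\lambda]$. By Lemma 3,

$$\mathbb E\,\#\{h\text{-close pairs with }\lambda(o_a(u)-d(v))\ge y\}\le C_he^{-y/2}. \tag{17}$$

*Step 3: only close swaps matter.* Apply Lemma 6 with $\eta=1$. To the gain of each piece add its number of steps, and add $\omega$ if it is a chain. By (13), w.h.p. these adjusted gains have nonnegative sum for every near $Y$ with $G(Y)\ge0$.

By (17), the positive adjusted gains of all swaps have a sum with bounded expectation on $\mathcal G$. For fixed $y$, the probability that $\mathcal G$ holds and some other piece has adjusted gain above $-y$ is at most
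$$Ce^y\sum_{1\le j\le r}(e\nu)^j\to0.$$
For cycles this follows from (3). For chains it follows as in Step 4 of Lemma 5, taking $\kappa=C$ in Lemma 3 and dropping admissibility. (If $r=1$, there are no such pieces.)

Hence there are constants $h$ and $z\ge1$ for which the following holds on $\mathcal G$, outside an event of probability $\varepsilon+o(1)$. Every near $Y$ with $G(Y)\ge0$ consists of swaps of $h$-close pairs, and there are at most $z$ such pairs.

*Step 4: coupling the low degrees.* Condition on the edges meeting $V_2$, and suppose all $M_a\le t_+$. Put $y_a=\max\{\lfloor M_a+h/\lambda\rfloor,\ t_--1\}$ and $b_a=\beta_\le(y_a+1)$. Then $b_a=O(1)$. By (17) with $h+B$ in place of $h$, and since $r\beta_\le(t_-)=O(1)$,

$$\mathbb E\Big[\sum_ab_a^2;\ \max_aM_a\le t_+\Big]=O(1). \tag{18}$$

We use the following form of Poisson approximation [14, Theorem 10.B]. Let $Z_i$ be indicators with means $\mu_i$. For each $i$, let $(Z^{(i)}_j)_j$ be coupled with them and have their conditional law given $Z_i=1$. Then the total variation distance from $(Z_i)$ to independent Poisson variables with the same means is at most
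$$\sum_i\mu_i\Big(\mu_i+\sum_{j\ne i}\mathbb E|Z_j-Z_j^{(i)}|\Big).$$

Apply this to the indicators of $d(v)=s$, for $v\in C_a$ and $s\le y_a$. Realize the conditioning by adding or deleting uniformly chosen edges at $v$. Another node $v'$ is affected only if the pair $vv'$ is flipped and $e(v',C_a\setminus v)\le y_a$. These events are independent, with probabilities $\mathbb E|d(v)-s|/m$ and at most $b_a/K$. By Hoeffding's inequality, the values with $|s-mp|>2\sqrt{m\log n}$ contribute $O(n^{-6})$. The distance is therefore at most
$$Cb_a^2\sqrt{(\log n)/K}+O(n^{-6}).$$

For the independent degrees $d'$, the distance to the same Poisson law is at most $b_a^2/K$. By (18), we can couple the models so that, outside an event of probability $o(1)$, they have the same nodes of degree at most $y_a$ in each $C_a$, with the same degrees. They then agree on $\mathcal G$ and on the $h$-close pairs.

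*Step 5: comparison.* We show that $\Pi_{\rm all}\le\Pi'\le\Pi_{\rm near}$ on $\mathcal G$, outside an event of probability $\varepsilon+o(1)$. Since $I\to0$, we may assume that $\lambda\to0$, $\tau\to0$ or $\tau\to1$.

Suppose $\lambda\to0$. Mass functions vary by a bounded factor within the relevant bins. So the expected number of close pairs with $|o_a(u)-d(v)|\le z$ is $O(z\lambda)=o(1)$. If some close pair has $o_a(u)-d(v)>z$, then $\Pi_{\rm all}=\Pi'=0$. Otherwise all have $o_a(u)-d(v)<-z$. By (13), making $j\le z$ close swaps changes the edge count by at most $\sum(o_a(u)-d(v)+j)<0$. So $\Pi'=\Pi_{\rm near}=1$.

Suppose $\tau\to0$. We claim that w.h.p., for each $a$, the nodes of the close pairs at $C_a$ span no edge, and the isolated ones are not adjacent to $x_a$. Given the offers and degrees, each of the $O(z^2)$ relevant pairs meeting $V_2$ is an edge with probability $q$ or $o_a(u)/m$, and both are $o(1)$. Given the offers, the expected number of edges between nodes of $C_a$ with degree at most $y_a$ is at most $pb_a^2$. So (18) proves the claim. If $\tau\to1$, the same argument shows that all these pairs are edges.

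In both cases, any set of close swaps changes the edge count by exactly $\sum(o_a(u)-d(v))$. Thus every tie or improvement in the sorting problems is one in the graph, and every near tie or improvement in the graph is one in the sorting problems. This proves the comparison.

Lemma 4 and Step 2 now give $|P^*-\psi^r|\le4\varepsilon+o(1)$, and $\varepsilon$ is arbitrary. ∎
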